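# The Subsidy Needed to Prevent Sabotage When the Principal Only Ranks Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster who can sabotage a project should never be paid more for a worse outcome. We determine, up to an absolute constant, what this requirement costs when the principal's preferences are a partial order on finitely many outcomes. Suppose that $n$ agents report once each, in sequence, that participation is voluntary, and that reporting $r$ instead of the truth $p$ must lose an agent at least $\frac b2\|p-r\|_1^2$. Then the minimum worst-case subsidy is

$$\Theta\Big(b\ln\sum_i N_i^{\,n}\Big),$$

where $N_i$ is the number of chains whose best element is outcome $i$. The leading constant is 1 when the logarithm is large compared with $1+nh$, where $h$ is the height of the order. For a project with $k$ binary milestones the optimum is $(1+o(1))\,bnk\ln k$, whereas adding bonuses to any symmetric scoring rule costs $\Omega(bnk^2)$. We also consider a single agent who can change one outcome into another at a given cost. The largest $b$ that is safe against such changes is determined, within a factor of 4, by a spectral radius.

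## 1 Introduction

A company that pays its employees for forecasts may end up paying them to make pessimistic forecasts come true. Shi [14] and Shi, Conitzer and Guo [15] call a prediction mechanism *principal-aligned* if it never rewards an action that harms the principal. They show that alignment forces the subsidy to grow linearly in the number of agents.

Often the principal can compare outcomes without being able to put numbers on them. An earlier release is better than a later one. Meeting a set of milestones is better than meeting only some of them, although two different sets may be incomparable. Such outcome spaces are large, so the dependence of the subsidy on the outcomes matters as much as its dependence on the agents. Without alignment this dependence is familiar: the logarithmic market scoring rule with liquidity $b$ on $m$ outcomes needs subsidy $b\ln m$ [8].

This paper asks: *which feature of the principal's ranking determines the price of alignment?* Natural guesses are the height of the order, or its height times $\ln m$. Neither is right. The answer is a count of chains, that is, of the sequences of successively worse outcomes through which a saboteur could take the project.

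We measure incentives by the guarantee that the logarithmic rule itself provides: an error of size $x$ in the $\ell_1$ norm loses at least $bx^2/2$. In Section 3 we construct aligned rules with this guarantee by adding one "virtual outcome", lying outside the probability simplex, for each act of sabotage. We also prove inequalities that every such rule must satisfy. In Section 4 we combine the two. For $n$ sequential agents who participate voluntarily, the minimum subsidy $R_n$ satisfies

$$b\,(\Lambda_n-\tfrac32)\le R_n\le 7b\,\Lambda_n,\qquad \Lambda_n=\ln\sum_i N_i^{\,n}.$$

When no two outcomes are comparable, $\Lambda_n=\ln m$. We give a condition under which $R_n=(1+o(1))b\Lambda_n$, and show that adding bonuses to a standard rule can overpay by an unbounded factor.

In Section 5 we let sabotage be costly and possible in both directions. A large enough incentive may then be unsafe at any subsidy, and for one agent we locate the threshold within a factor of 4. We also show that $\Lambda_n$ still governs the subsidy under weaker $\ell_1$ incentive requirements.

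## 2 Review of Related Works

The closest work is [14, 15]. Our ordinal setting is an instance of their model with uncertain utilities. Their lower bound [14, Theorem 6], read with our incentive requirement, is at most $nb/2$, whatever the order. Their construction [14, Theorem 5] adds constant bonuses to a bounded rule. Neither determines how the subsidy depends on the outcomes. Oesterheld and Conitzer [11] characterize scoring rules that elicit honest recommendations when the principal's utility is known.

Outcome manipulation has been analyzed in equilibrium by Ottaviani and Sørensen [13] and Chakraborty and Das [3], and with costly actions by Di, Dimitrov and He [6]. Boutilier [2] considers experts with a stake in the principal's decision, and Oesterheld et al. [12] consider reports that themselves move the outcome. Li et al. [10] and Chen and Yu [5] optimize incentives under a budget, without an alignment constraint.

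Our construction uses two known ideas. Paying along a level set of a convex function is the constant-utility market maker of Chen and Pennock [4]. Allowing prices outside the simplex is due to Abernethy, Chen and Vaughan [1], who use it for tractability and market depth, and who also relate depth to worst-case loss. Here the extra prices are placed and weighted so as to force monotone payments.

Logarithms of combinatorial counts also arise as the ranges of near-optimal regularizers on game trees [7]. There the counted objects are the vertices of the domain. Our domain is always the simplex, and chains enter only through the alignment constraint.

## 3 Proper Scoring Rules Aligned with an Order

### 3.1 Review of Proper Scoring Rules

Let $\Omega=\{1,\dots,m\}$ with $m\ge2$. Let $\Delta$ be the set of distributions on $\Omega$, let $\mathbb P\subset\Delta$ be those with full support, and let $O_i$ be the point mass at $i$.

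**Definition 1.** A *scoring rule* is a map $S:\mathbb P\to\mathbb R^m$, where $S_i(r)$ is the payment for report $r$ and outcome $i$. Its *cost function* is $G(p)=p\cdot S(p)$. It is *proper* if $G(p)\ge p\cdot S(r)$ for all $p,r\in\mathbb P$. It has *strength* $b>0$ if

$$G(p)-p\cdot S(r)\ge \tfrac b2\|p-r\|_1^2\qquad\text{for all }p,r\in\mathbb P.$$

Equivalently, misreporting the probability of any event by $x$ loses at least $2bx^2$. This is uniform incentivization [14, Definition 15] in the $\ell_1$ norm. By Pinsker's inequality, the rule $S_i(r)=b\ln r_i$ has strength $b$.

Apply the definition to $p$ and to $q$ with $r=tp+(1-t)q$, and average. For $t\in[0,1]$ this gives

$$G(tp+(1-t)q)\le tG(p)+(1-t)G(q)-\tfrac b2t(1-t)\|p-q\|_1^2. \tag{1}$$

We call a function satisfying (1) *$b$-convex*.

### 3.2 Alignment and Deterrence

Let $\succ$ be a strict partial order on $\Omega$, where $j\succ k$ means that the principal prefers $j$ to $k$.

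**Definition 2.** A proper scoring rule is *aligned* with $\succ$ if $G(p')\le G(p)$ whenever $p,p'\in\mathbb P$ and $p'-p$ is a nonnegative combination of vectors $O_k-O_j$ with $j\succ k$.

By Farkas' lemma, this is [14, Definition 12] with unrestricted actions and with all strictly order-preserving utility vectors considered possible. The following variant lets us treat costly actions at the same time.

**Definition 3.** A *sabotage graph* $(E,d)$ is a set $E$ of ordered pairs $(j,k)$ of distinct outcomes, with costs $d_{jk}\ge0$. The agent can move probability $\eta$ from $j$ to $k$ at cost $\eta d_{jk}$. A proper rule *deters* $(E,d)$ if

$$G(p+\eta(O_k-O_j))\le G(p)+\eta d_{jk} \tag{2}$$

for all $(j,k)\in E$ and $\eta>0$, whenever both arguments lie in the domain of $G$.

The *graph of an order* consists of all pairs $j\succ k$, with zero costs.

**Lemma 1.** *A proper rule deters $(E,d)$ if and only if $S_k(r)-S_j(r)\le d_{jk}$ for all $r\in\mathbb P$ and $(j,k)\in E$. It is aligned with $\succ$ if and only if it deters the graph of $\succ$.*

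*Proof.* Properness gives

$$(p'-p)\cdot S(p)\le G(p')-G(p)\le(p'-p)\cdot S(p').$$

The left inequality, with $p'=p+\eta(O_k-O_j)$ and $\eta$ small, shows that (2) implies the payment condition. The right inequality gives the converse. It also shows that, under the payment condition, no nonnegative combination of moves gains more than it costs. The statement about alignment follows. ∎

### 3.3 A Scoring Rule with Virtual Outcomes

Fix $\lambda>1$ and put

$$\theta=\frac{\lambda}{\lambda-1},\qquad \kappa=(2\theta-1)^2=\Big(\frac{\lambda+1}{\lambda-1}\Big)^2.$$

Note that $\lambda(\theta-1)=\theta$. Suppose that $w,M\in\mathbb R^m$ have positive entries and satisfy

$$M_k=w_k+\lambda\sum_{j:(j,k)\in E}M_je^{-d_{jk}}\qquad(k\in\Omega). \tag{3}$$

For a payment vector $y\in\mathbb R^m$, define

$$F(y)=\sum_i w_ie^{y_i}+\lambda\sum_{(j,k)\in E}M_j\exp\big(y_j+\theta(y_k-y_j-d_{jk})\big).$$

The rule is

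$$S(r)=\arg\max\{r\cdot y: F(y)\le F(0)\}. \tag{4}$$

The first sum in $F$ alone gives the logarithmic rule. Each edge adds the virtual outcome $\theta O_k-(\theta-1)O_j$, which gives $j$ a negative probability. The weights are chosen so that a payment vector that rewarded sabotage could only come from a report with a negative entry.

**Theorem 1.** *Under (3), the rule (4) is well defined, has strength $1/\kappa$, has a nonnegative cost function, and deters $(E,d)$. For every $r\in\mathbb P$,*

$$\sum_i w_ie^{S_i(r)}\le\sum_kM_k. \tag{5}$$

*Proof.* The set $\{F\le F(0)\}$ is closed, contains $0$, and is bounded above in each coordinate. Since $r$ has full support, its intersection with $\{r\cdot y\ge0\}$ is compact. So the maximum in (4) is attained and $G(r)\ge0$.

Because $F(y+t\mathbf 1)=e^tF(y)$, the constraint is tight at a maximizer. Strict convexity of $F$ then makes the maximizer unique. Since $\theta>1$ and $d\ge0$, summing (3) gives $F(0)\le\sum_kM_k$, which proves (5).

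Let $\Phi=\ln F-\ln F(0)$. The function $r\cdot y-\Phi(y)$ is unchanged by adding a multiple of $\mathbf 1$ to $y$, so $S(r)$ maximizes it over all of $\mathbb R^m$. Hence

$$\Phi(S(r))=0,\qquad\nabla\Phi(S(r))=r,\qquad G(r)=\max_y\,\big(r\cdot y-\Phi(y)\big).$$

*Strength.* The function $F$ is a positive combination of terms $e^{v\cdot y}$ with $\|v\|_1\le2\theta-1$. The second derivative of $\Phi$ in direction $z$ is the variance of $v\cdot z$ under some distribution on these vectors, so it is at most $\kappa\|z\|_\infty^2$. With $y=S(r)$ we get, for every $z$,

$$G(p)\ge p\cdot(y+z)-\Phi(y+z)\ge p\cdot y+(p-r)\cdot z-\tfrac\kappa2\|z\|_\infty^2.$$

Choosing $z_i=\kappa^{-1}\|p-r\|_1\operatorname{sign}(p_i-r_i)$ gives strength $1/\kappa$.

*Deterrence.* Let $y=S(r)$ and $\delta_{jk}=y_k-y_j-d_{jk}$. Suppose that the largest of these numbers is $\delta>0$, and that it is attained at the edge $(j,k)$. Write $T_{il}$ for the term of $F$ belonging to an edge $(i,l)$. It can be written in two ways:

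$$T_{il}=\lambda M_i\,e^{y_i+\theta\delta_{il}}=\lambda M_ie^{-d_{il}}\,e^{y_l+(\theta-1)\delta_{il}}.$$

Differentiating $F$ gives

$$\partial_jF(y)=w_je^{y_j}+\theta\sum_{i:(i,j)\in E}T_{ij}-(\theta-1)\sum_{l:(j,l)\in E}T_{jl}.$$

By the second form and (3), the positive terms total at most $\theta M_je^{y_j+(\theta-1)\delta}$. By the first form, the edge $(j,k)$ alone subtracts

$$(\theta-1)\lambda M_je^{y_j+\theta\delta}=\theta M_je^{y_j+\theta\delta},$$

which is strictly larger. So $\partial_jF(y)<0$. This contradicts $\partial_jF(y)=r_jF(y)>0$. Hence every $\delta_{jk}\le0$, and Lemma 1 applies. ∎

### 3.4 Inequalities Satisfied by Every Aligned Rule

We first pass to the closed simplex. Call $g:\Delta\to[0,\infty)$ a *potential* for $(E,d)$ if it is continuous, is 1-convex, and satisfies (2). Let $\bar p$ be the uniform distribution. For $0<\varepsilon<1$ and a rule of strength $b$, put

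$$\varphi(q)=(1-\varepsilon)q+\varepsilon\bar p,\qquad G^\varepsilon(q)=\frac{G(\varphi(q))}{b(1-\varepsilon)^2}. \tag{6}$$

A convex function is continuous on $\mathbb P$, so $G^\varepsilon$ is continuous on $\Delta$. It is 1-convex by (1). If $G\ge0$ and the rule deters $(E,d)$, then $G^\varepsilon$ is a potential for the costs $d/(b(1-\varepsilon))$.

The next lemma is a form of the familiar fact that the entropy $H(q)=-\sum_i q_i\ln q_i$ is essentially the best regularizer for the $\ell_1$ norm. We use it as a tool and claim no novelty for it. Appendix A contains a full proof.

**Lemma 2.** *If $g:\Delta\to\mathbb R$ is continuous and 1-convex, then $g(q)\le\sum_iq_ig(O_i)-H(q)+1$ for all $q\in\Delta$.*

**Lemma 3.** *Let $g$ be a potential for $(E,d)$ and let $x_i=e^{-g(O_i)}$. Then:*

*(a)* $\sum_ix_i\le e$;

*(b)* $x_k\ge e\sum_{j:(j,k)\in E}x_je^{-d_{jk}}$ *for every $k$;*

*(c)* $x_k\ge e^{2-d_{jk}}x_j$ *for every $(j,k)\in E$.*

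*Proof.* Lemma 2 with $q_i\propto x_i$ gives $0\le g(q)\le1-\ln\sum_i x_i$, which is (a).

Fix $k$ with at least one incoming edge, since otherwise there is nothing to prove. Let $q$ be supported on $\{j:(j,k)\in E\}$, and define

$$\psi(t)=g((1-t)O_k+tq)+t\sum_jq_jd_{jk}.$$

Moving the masses $tq_j$ to $k$ one at a time and using (2) shows that $\psi(0)\le\psi(t)$. Since $\|q-O_k\|_1=2$, 1-convexity gives

$$\psi(t)\le(1-t)\psi(0)+t\psi(1)-2t(1-t).$$

Combine the two inequalities, divide by $t$, and let $t\to0$. The result is

$$g(O_k)+2\le g(q)+\sum_jq_jd_{jk}.$$

Taking $q=O_j$ gives (c). For $q_j\propto x_je^{-d_{jk}}$, Lemma 2 bounds the right side by $1-\ln\sum_jx_je^{-d_{jk}}$, which gives (b). ∎

A *chain* is a sequence $i_0\succ i_1\succ\dots\succ i_\ell$ with $\ell\ge0$. It has *top* $i_0$, *bottom* $i_\ell$ and *length* $\ell$. Let $N_i$ be the number of chains with top $i$. The *height* $h$ is the greatest length of a chain.

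**Lemma 4.** *Let $g$ be a potential for the graph of $\succ$. Then*

$$\sum_iN_ie^{-g(O_i)}\le e^{3/2},\qquad\text{and}\qquad g(O_i)\ge\ln N_i\ \text{ for every } i.$$

*Proof.* Let $A_{jk}=1$ if $j\succ k$, and $A_{jk}=0$ otherwise. Then $N_i=\sum_{\ell\ge0}(A^\ell\mathbf 1)_i$. With $x$ as a row vector, Lemma 3(b) says that $xA\le x/e$. Together with (a), this gives

$$\sum_ix_iN_i=\sum_{\ell\ge0}xA^\ell\mathbf 1\le\sum_{\ell\ge0}e^{1-\ell}=\frac{e^2}{e-1}<e^{3/2}.$$

The second claim is trivial if $N_i=1$, so let $N_i\ge2$. For $k\prec i$, let $\nu_k$ count the chains with top $i$ and bottom $k$. Then

$$\nu_k=1+\sum_{j:\,k\prec j\prec i}\nu_j,\qquad\sum_{k\prec i}\nu_k=N_i-1.$$

We show that $x_k\ge e^2x_i\nu_k$ by induction down the order. If no outcome lies strictly between $k$ and $i$, this is (c). Otherwise $\nu_k\ge2$, and (b) gives

$$x_k\ge e\sum_{j:\,k\prec j\prec i}x_j\ge e^3x_i(\nu_k-1)\ge e^2x_i\nu_k.$$

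Summing over $k\prec i$ and using (a), we get $e\ge e^2x_i(N_i-1)$. Hence $1/x_i\ge e(N_i-1)\ge N_i$. ∎

## 4 Prediction Mechanisms Aligned with an Order

### 4.1 Sequential Prediction Mechanisms

**Definition 4.** In a *sequential mechanism*, agents $1,\dots,n$ report once each, in order. Agent $t$ is paid by a scoring rule $S^t$ that may depend on the earlier reports. The mechanism is *admissible* if, after every history, this rule has strength $b$, is aligned with $\succ$, and has a nonnegative cost function. Its *subsidy* is the supremum of $\sum_tS^t_i(r_t)$ over all reports and outcomes. Let $R_n$ be the infimum of the subsidy over admissible mechanisms.

These are the sequential members of the class of one-round mechanisms in [14]. Nonnegativity of the cost function is voluntary participation. The subsidy is also the supremum of the expected total payment over all reports and true distributions, as in [14, Definition 9].

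### 4.2 Minimum Subsidy

**Theorem 2.** *Let $\Lambda_n=\ln\sum_iN_i^{\,n}$. For every partial order on $m\ge2$ outcomes, every $n\ge1$ and every $b>0$,*

$$b\max\{\Lambda_n-\tfrac32,\ \tfrac14\Lambda_n\}\le R_n\le7b\,\Lambda_n.$$

*Moreover, for every $\lambda>1$,*

$$R_n\le b\Big(\frac{\lambda+1}{\lambda-1}\Big)^2(\Lambda_n+nh\ln\lambda). \tag{7}$$

*In particular, $R_n=(1+o(1))\,b\Lambda_n$ whenever $\Lambda_n/(1+nh)\to\infty$.*

*Proof. Lower bound.* Fix an admissible mechanism and $\varepsilon\in(0,1)$. Let $g_1$ be the potential (6) of the first agent's rule. The numbers $N_i^ne^{-\Lambda_n}$ sum to 1. So by Lemma 4 some outcome $i$ satisfies $N_ie^{-g_1(O_i)}\le e^{3/2}N_i^ne^{-\Lambda_n}$, that is,

$$g_1(O_i)\ge\Lambda_n-(n-1)\ln N_i-\tfrac32.$$

Let every agent report $\varphi(O_i)$, and let this be the true distribution. The potential $g_t$ of each later rule satisfies $g_t(O_i)\ge\ln N_i$ by Lemma 4. The expected total payment is therefore

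$$b(1-\varepsilon)^2\sum_tg_t(O_i)\ge b(1-\varepsilon)^2(\Lambda_n-\tfrac32).$$

Letting $\varepsilon\to0$ gives $R_n\ge b(\Lambda_n-\frac32)$.

Next, 1-convexity and nonnegativity at the midpoint of $O_1$ and $O_2$ show that $g_1(O_i)\ge\frac12$ for some $i$. Later agents expect nonnegative payments, so the same argument gives $R_n\ge b/2$. Finally, $\max\{\Lambda_n-\frac32,\frac12\}\ge\Lambda_n/4$.

*Upper bound.* Let $Z_i$ be the sum of $\lambda^{\text{length}}$ over the chains with top $i$. For the graph of $\succ$ and any positive $w$, equation (3) is solved by letting $M_k$ be the sum of $w_{\text{top}}\lambda^{\text{length}}$ over the chains with bottom $k$. Then $\sum_kM_k=\sum_iw_iZ_i$.

The mechanism keeps a vector $Y^t$, starting from $Y^0=0$. For agent $t$ it uses the weights

$$w_i^t=Z_i^{\,n-t}\exp(Y_i^{t-1}).$$

Let $y^t$ be the vector that rule (4), with these weights, assigns to her report. She is paid $b\kappa y^t$, and we set $Y^t=Y^{t-1}+y^t$. By Theorem 1 and Lemma 1, the mechanism is admissible.

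Put $\Psi_t=\sum_iZ_i^{\,n-t}\exp(Y_i^t)$. By (5),

$$\Psi_t=\sum_iw_i^te^{y_i^t}\le\sum_iw_i^tZ_i=\Psi_{t-1}.$$

Thus $\exp(Y_i^n)\le\Psi_n\le\Psi_0$ for every outcome $i$, and

$$R_n\le b\kappa\ln\sum_iZ_i^{\,n}.$$

Let $h_i\le h$ be the greatest length of a chain with top $i$. Then $Z_i\le\lambda^{h_i}N_i$, which gives (7). Counting the subchains of a longest chain gives $N_i\ge2^{h_i}$. For $\lambda=16$ we therefore have $Z_i\le N_i^5$, and so

$$R_n\le b\,(17/15)^2\cdot5\Lambda_n<7b\Lambda_n.$$

For the last assertion, take $\lambda=\Lambda_n/(1+nh)$ in (7) and compare with the lower bound. ∎

The mechanism never enumerates chains. The vectors $Z$ and $M$ come from recursions along the order, and (4) is a convex program with $m$ variables and at most $m^2$ terms.

**Remark 1.** Suppose that each agent's rule may depend on all the other reports, as with simultaneous reporting. Applying the second part of Lemma 4 to every agent still gives the lower bound $bn\ln N_*$, where $N_*=\max_iN_i$. If one outcome is better than all others, then $N_*$ exceeds the sum of the remaining $N_j$, so $\Lambda_n\le n\ln N_*+\ln2$. For such orders, Theorem 2 holds for all one-round mechanisms.

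**Examples.**

- *Release dates.* For $m$ totally ordered outcomes the $N_i$ are $1,2,4,\dots,2^{m-1}$. Hence $R_n=\Theta(bnm)$.
- *Milestones.* Let the outcomes be the subsets of $k$ milestones, ordered by inclusion, so that $h=k$. There are $k!$ maximal chains. A chain whose top is the full set is determined by the position, counted from the bottom, at which each milestone first appears. Hence $k!\le N_*\le(k+1)^k$. As $k\to\infty$, uniformly in $n$,
$$R_n=(1+o(1))\,bnk\ln k.$$

### 4.3 Comparison with Constant Bonuses

Call a rule *symmetric* if permuting the entries of the report permutes the payments in the same way. The quadratic, spherical and logarithmic rules are symmetric. The next bound covers any market scoring rule built from a symmetric rule and then supplemented with bonuses.

**Proposition 1.** *Let $m\ge3$. Suppose that every rule in an admissible mechanism has the form $S(r)+a$, where $S$ is symmetric and $a\in\mathbb R^m$. Both may depend on the earlier reports. Then the subsidy is at least $bnh(\ln m-1)$.*

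*Proof.* The rule $S$ also has strength $b$. Let $G$ be its cost function, and put $r=\varphi(O_1)$ and $\gamma=b(1-\varepsilon)^2(\ln m-1)$. By symmetry and Lemma 2 applied to $G^\varepsilon$,

$$\gamma\le G(r)-G(\bar p)\le(r-\bar p)\cdot S(r)\le\max_iS_i(r)-\min_iS_i(r).$$

By symmetry again, for every $j\ne k$ some report has $S_k-S_j\ge\gamma$. Lemma 1 then forces $a_j-a_k\ge\gamma$ whenever $j\succ k$.

Let $i$ and $l$ be the top and bottom of a fixed longest chain. The cost function of $S+a$ is nonnegative at $\varphi(O_l)$. At $\varphi(O_i)$ it is larger by $(1-\varepsilon)(a_i-a_l)\ge(1-\varepsilon)h\gamma$. Let all agents truthfully report $\varphi(O_i)$, and let $\varepsilon\to0$. ∎

Such mechanisms therefore overpay by a factor $\Omega(\ln m)$ for release dates and $\Omega(k/\ln k)$ for milestones.

## 5 Extensions: Costly Actions and Weaker Incentives

### 5.1 Costly Actions

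We now allow any sabotage graph and consider one agent. Cycles are permitted, so the principal may object to tampering in both directions. Let $A(b)$ be the matrix with entries $e^{-d_{jk}/b}$ for $(j,k)\in E$ and zeros elsewhere. Let $\rho(b)$ be its spectral radius. The subsidy of a single rule is $\sup_{r,i}S_i(r)$.

**Theorem 3.** *Let $(E,d)$ be a sabotage graph and let $b>0$.*

*(a) If some rule of strength $b$ deters $(E,d)$, then $\rho(b)\le1/e$.*

*(b) If $\lambda>1$ and $\rho(b)<1/\lambda$, then some rule of strength $b\big(\frac{\lambda-1}{\lambda+1}\big)^2$ with nonnegative cost function deters $(E,d)$.*

*(c) If $\rho(b)\le1/e$, then some rule of strength $b/4$ with nonnegative cost function deters $(E,d)$. Its subsidy exceeds by at most $2b$ that of any deterring rule of strength $b$ with nonnegative cost function.*

*Proof.* (a) We have $G(p)\ge p\cdot S(\bar p)$, so after adding a constant we may assume $G\ge0$. Lemma 3(b), applied to $G^\varepsilon$, gives a positive row vector $x$ with

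$$xA((1-\varepsilon)b)\le x/e. \tag{8}$$

Hence $\rho((1-\varepsilon)b)\le1/e$. Let $\varepsilon\to0$ and use continuity of the spectral radius.

(b) Use Theorem 1 with costs $d/b$ and $w=\mathbf 1$. The series $M=\mathbf 1^\top\sum_{\ell\ge0}(\lambda A(b))^\ell$ converges and solves (3). Multiplying the resulting rule by $b$ gives the claim. Writing $s_\ell(b)=\mathbf 1^\top A(b)^\ell\mathbf 1$, inequality (5) bounds its subsidy by

$$b\ln\sum_{\ell\ge0}\lambda^\ell s_\ell(b). \tag{9}$$

(c) The number $s_\ell(b)$ is the sum of $e^{-\text{cost}/b}$ over walks with $\ell$ edges. Hence $s_\ell(b/3)\le s_\ell(b)^3$. Taking $\ell$th roots and letting $\ell\to\infty$ gives

$$\rho(b/3)\le\rho(b)^3\le e^{-3}<1/16.$$

Apply (b) with $b/3$ in place of $b$ and $\lambda=16$. The strength is $(b/3)(15/17)^2>b/4$.

Now suppose that a deterring rule of strength $b$ with $G\ge0$ has finite subsidy $R$. Its vector $x$ in (8) satisfies $x_i\ge\exp(-R/(b(1-\varepsilon)^2))$, and $\sum_ix_i\le e$ by Lemma 3(a). Iterating (8) and letting $\varepsilon\to0$ gives $s_\ell(b)\le e^{R/b+1-\ell}$. By (9), our rule has subsidy at most

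$$\frac b3\ln\frac{e^{3R/b+3}}{1-16e^{-3}}\le R+b+\frac b3\ln5<R+2b.\qquad∎$$

**Corollary 1.** *Suppose that the agent can move the outcome in either direction along each edge of an undirected graph, at a common cost $d>0$. Assume that the graph has an edge, and let $\sigma$ be its largest adjacency eigenvalue. The supremum $b_{\max}$ of the strengths of deterring rules satisfies*

$$\frac{d}{4(1+\ln\sigma)}\le b_{\max}\le\frac d{1+\ln\sigma},$$

*and $b_{\max}=(1+o(1))\,d/\ln\sigma$ as $\sigma\to\infty$.*

*Proof.* Here $\rho(b)=\sigma e^{-d/b}$, so (a) and (c) give the two inequalities. Part (b) gives $b_{\max}\ge\big(\frac{\lambda-1}{\lambda+1}\big)^2d/\ln(\lambda\sigma)$ for every $\lambda>1$. For large $\sigma$, take $\lambda=\ln\sigma$. ∎

For example, suppose that each of $k$ binary events can be flipped at cost $d$. The graph is the $k$-cube, with $\sigma=k$. The best strength at which the joint distribution can safely be elicited is $(1+o(1))\,d/\ln k$.

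### 5.2 Weaker Incentives

The chain count does not come from insisting on fine accuracy. Let $f:[0,\infty)\to\mathbb R$ be convex, with $f(0)=0$ and $f(x)>0$ for $x>0$. Define $R_n(f)$ as in Definition 4, but replace strength $b$ by the requirement

$$G(p)-p\cdot S(r)\ge f(\|p-r\|_1).$$

**Theorem 4.** *For every such $f$ and every partial order, $R_n(f)\ge\frac13f(1)\Lambda_n$. If $f(x)\le bx^2/2$ on $[0,2]$, then also $R_n(f)\le7b\Lambda_n$.*

*Proof.* The upper bound follows from Theorem 2. For the lower bound, take any rule used by the mechanism and put $g=G\circ\varphi$ and $c=f(1-\varepsilon)$. The incentive requirement gives two facts.

1. If $q$ and $q'$ have disjoint supports, then $g(\frac{q+q'}2)\le\frac12(g(q)+g(q'))-c$. To see this, use the report $\varphi(\frac{q+q'}2)$.
2. If $q$ is supported strictly above $k$, then $g(O_k)\le g(q)-2c$. To see this, use the report $\varphi(O_k)$, Lemma 1, and $f(2x)\ge2f(x)$.

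Fix a nonempty $U\subseteq\Omega$, and let $C(U)$ be the number of chains in $U$. Put $\gamma=\max_{i\in U}g(O_i)$ and $t_i=\lfloor(\gamma-g(O_i))/c\rfloor\ge0$ for $i\in U$.

Given a nonempty $V\subseteq U$, start with the distributions $O_i$ for $i\in V$, labelled $t_i$. As in the construction of a prefix code, repeatedly replace two distributions with the same label by their midpoint, and give it the next higher label. Supports stay disjoint, and the sum of $2^{\text{label}}$ is preserved. By fact 1, a distribution with label $t$ always has $g\le\gamma-ct$. When all labels are distinct, the largest label $t$ belongs to a distribution $q$ on $V$ with

$$g(q)\le\gamma-ct,\qquad2^{t+1}>\sum_{i\in V}2^{t_i}. \tag{10}$$

For $k\in U$, apply this to $V=\{j\in U:j\succ k\}$. Fact 2 gives $t_k\ge t+2$, so $2^{t_k}\ge1+\sum_{j\in V}2^{t_j}$. The last inequality also holds when $V$ is empty. By induction, $2^{t_k}$ is at least the number of chains in $U$ with bottom $k$. Now (10) with $V=U$, together with $g\ge0$, yields

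$$\max_{i\in U}g(O_i)\ge c\lfloor\log_2C(U)\rfloor.$$

We use this twice, each time letting all agents truthfully report the same $\varphi(O_i)$ and sending $\varepsilon\to0$.

- Taking $U=\Omega$ for the first agent gives $R_n(f)\ge f(1)\lfloor\log_2m\rfloor$.
- Choose $i$ with $N_i=N_*$, and take $U=\{k:k\preceq i\}$ for every agent. By alignment the maximum over $U$ is attained at $i$, so $R_n(f)\ge f(1)\,n\lfloor\log_2N_*\rfloor$.

Finally, $\Lambda_n\le\ln m+n\ln N_*$, and $\ln x\le\frac32\lfloor\log_2x\rfloor$ for every positive integer $x$. Hence $f(1)\Lambda_n\le3R_n(f)$. ∎

## 6 Discussion

For ordinal preferences and $\ell_1$ incentives, the quantity $\ln m$ in the subsidy of the logarithmic market scoring rule is replaced by $\ln\sum_iN_i^n$. This has several consequences for design.

- Up to constant factors, the principal pays $b\ln m$ once and $b\ln N_*$ for each agent. Adding outcomes that are incomparable to all others raises only the one-time charge.
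- Choosing a standard rule first and aligning it with bonuses afterwards can be wasteful. The shape of the rule should depend on the order.
- When tampering is costly, the safe incentive depends on how quickly the number of cheap sequences of manipulations grows. It need not shrink as the number of outcomes increases.

The choice of norm matters. With Euclidean incentives, the quadratic market scoring rule plus a bonus for each level of the order costs only $O(b(1+nh))$. That guarantee is weak on large outcome spaces, since two distributions with disjoint supports can be at Euclidean distance $O(m^{-1/2})$.

We have not determined the leading constant when $\Lambda_n=O(1+nh)$, which includes total orders. It is also open whether a comparable formula holds for sets of utilities that do not come from an order, such as those of a risk-averse principal.

## Appendix A: Omitted Proof

The argument is a maximum principle, a technique that Chen and Yu [5] also apply to scoring rules. The correction term $J$ is the extropy of [9].

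*Proof of Lemma 2.* Let $J(q)=-\sum_i(1-q_i)\ln(1-q_i)$. Since $-(1-x)\ln(1-x)\le x$, we have $J\le1$. The function $K=H-J$ is continuous on $\Delta$ and vanishes at the vertices. For $0<\alpha<1$, put

$$D(q)=g(q)-\sum_iq_ig(O_i)+\alpha K(q).$$

It suffices to show that $D$ attains its maximum at a vertex. Then $D\le0$, and letting $\alpha\to1$ proves the lemma.

Suppose that $D$ is maximized at a point $q$ whose support has at least two elements. Split the support into nonempty sets $B,B'$ of masses $a\ge a'$, with $s=a-a'$ as small as possible. Every $i\in B$ has $q_i\ge s$. This is clear if $B$ is a singleton, and otherwise moving an element with $q_i<s$ to $B'$ would reduce the imbalance.

Let $z_i=q_i/a$ on $B$, $z_i=-q_i/a'$ on $B'$, and $z_i=0$ elsewhere. Then $\sum_iz_i=0$ and $\|z\|_1=2$. Summing over the support, the second derivative $K''$ of $K$ along $z$ satisfies

$$-K''=\sum_i\frac{z_i^2}{q_i}-\sum_i\frac{z_i^2}{1-q_i},\qquad\text{where}\quad\sum_i\frac{z_i^2}{q_i}=\frac1a+\frac1{a'}=\frac4{1-s^2}.$$

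We claim that $-K''\le4$. If $s\le\frac12$, this follows from

$$\sum_{i\in B}\frac{z_i^2}{1-q_i}\ge\frac{s}{a(1-s)}=\frac{2s}{1-s^2}\ge\frac{4s^2}{1-s^2}.$$

If $s>\frac12$, then $B$ is a singleton. Its element contributes $1/a'$ to the subtracted sum, so $-K''\le1/a\le2$.

For small $t>0$, both points $q\pm tz$ lie in $\Delta$, and 1-convexity gives $g(q+tz)+g(q-tz)-2g(q)\ge4t^2$. Therefore

$$D(q+tz)+D(q-tz)-2D(q)\ge4(1-\alpha)t^2+o(t^2)>0,$$

which contradicts the maximality of $q$. ∎
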